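\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\allowdisplaybreaks

\title{On Approximations for $k$-Submodular Maximization over Several Matroids via Local Search with Learned Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-submodular maximization when the selected elements must be independent in $b\ge2$ matroids and fit in $O(1)$ knapsacks. We obtain the ratio $1/b-\eps$ for monotone functions and $1/(b+1)-\eps$ for non-monotone functions with $k\ge2$. This improves the ratios $0.3/b-\eps$ and $0.2/b-\eps$ of Huang, Wang and Zhou~\cite{HWZ}. For two matroids, the monotone ratio rises from $0.15-\eps$ to $1/2-\eps$. This is asymptotically optimal in $k$, since no larger constant is possible even without constraints. For large $b$ we also give a deterministic $(2-o(1))/b$-approximation for both kinds of functions. The main new tool is a no-regret rule that chooses the labels of the small sets inserted by a local search.
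\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we place sensors of $k$ types, or seed a social network with $k$ topics~\cite{OY}. We must select some elements and give each of them one of $k$ labels. The selection often has to meet several requirements together. For example, seed users may be subject to quotas by region, quotas by age, and a budget. This is an intersection of two matroids and a knapsack.

Such objectives are commonly modeled by $k$-submodular functions. Let $V=[n]$. A \emph{labeling} is a vector $s\in\{0,\dots,k\}^V$, where $0$ means that the element is not selected. A function $f$ on labelings is \emph{$k$-submodular} if
\[
f(s)+f(t)\ge f(s\sqcap t)+f(s\sqcup t)\qquad\text{for all }s,t.
\]
Here $s\sqcap t$ and $s\sqcup t$ are the coordinatewise minimum and maximum, except that both are $0$ wherever $s$ and $t$ have different nonzero labels. The function is \emph{monotone} if labeling an unselected element never decreases it. The case $k=1$ is ordinary submodularity.

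For $k=1$, there are two main approaches to several matroids. One rounds a solution of the multilinear relaxation~\cite{CVZ}. It accommodates knapsacks, but loses a constant factor in the rounding. The other is local search, with which Lee, Sviridenko and Vondr\'ak~\cite{LSV} obtained $1/b-\eps$ for monotone functions over $b\ge2$ matroids.

Huang, Wang and Zhou~\cite{HWZ} extended the first approach to every $k$. For monotone functions, their main theorem gives $1/2-\eps$ under one matroid or under $O(1)$ knapsacks. For $b$ matroids together with $O(1)$ knapsacks it gives $0.3/b-\eps$. Thus a wide gap appears already at $b=2$, where the known hardness bound is $k/(2k-1)$~\cite{Chen}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Matroids & Objective & One knapsack~\cite{Yu} & $O(1)$ knapsacks~\cite{HWZ} & $O(1)$ knapsacks, this paper\\
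\hline
$2$ & Monotone & $0.245$ & $0.15$ & $\mathbf{1/2}^{\,*}$\\
$2$ & Non-monotone & $0.198$ & $0.1$ & $\mathbf{1/3}$\\
\hline
$b\ge2$ & Monotone & $\frac{1-e^{-(b+2)}}{b+2}$ & $\frac{0.3}{b}$ & $\max\{\frac1b,\frac{2-o(1)}b\}$\\
$b\ge2$ & Non-monotone & $\frac{1-e^{-(b+3)}}{b+3}$ & $\frac{0.2}{b}$ & $\max\{\frac1{b+1},\frac{2-o(1)}b\}$\\
\hline
\end{tabular}
\caption{Approximation ratios, with arbitrarily small losses omitted. Non-monotone results assume $k\ge2$, and $o(1)$ refers to $b\to\infty$. The starred ratio is asymptotically optimal in $k$.}
\label{tab}
\end{table}

\subsection{Our contributions}

We show how to use local search for every $k$, also in the presence of knapsacks. Table~\ref{tab} compares the results with the best earlier ratios known to us.

\begin{theorem}[Informal, see Theorem~\ref{thm:mono}]
Monotone $k$-submodular maximization under $b\ge2$ matroids and $O(1)$ knapsacks has a randomized polynomial-time $(1/b-\eps)$-approximation.
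\end{theorem}

For fixed $k\ge2$, exceeding $k/(2k-1)$ by a constant takes exponentially many value queries, even for monotone functions without constraints. This is a theorem of Chen~\cite{Chen}, sharpening the bound $(k+1)/(2k)$ of~\cite{ITY}. Our ratio for two matroids is therefore within $1/(4k-2)+\eps$ of the best possible. In particular, the ratio that~\cite{HWZ} obtains for one matroid \emph{or} $O(1)$ knapsacks holds for two matroids \emph{and} $O(1)$ knapsacks. This includes bipartite matchings with budgets.

\begin{theorem}[Informal, see Theorem~\ref{thm:non}]
For $k\ge2$, the non-monotone problem under the same constraints has a randomized polynomial-time $(1/(b+1)-\eps)$-approximation.
\end{theorem}

For large $b$, a simpler algorithm does better.

\begin{theorem}[Informal, see Theorem~\ref{thm:many}]
With $b$ matroids and $d$ knapsacks, both problems have a deterministic polynomial-time algorithm with ratio $1/\big(b/2+O(\sqrt{b\log b}+d)\big)$.
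\end{theorem}

This extends the leading term that Singer and Thiery~\cite{ST} proved for monotone functions with $k=1$ and no knapsacks.

\subsection{Technical overview}

\paragraph{Local search for submodular maximization.}
The algorithm of~\cite{LSV} inserts a constant number of elements at a time, along an alternating path. Let $S$ be a local optimum and $O$ an optimum. The gain from adding $O\setminus S$ to $S$ is at most about $b-1$ times the contribution of $S\setminus O$ to $f(S)$. The inequality $f(O)\le f(S\cup O)$ finishes the proof.

\paragraph{Challenges for $k$-submodular functions.}
The union does not exist when the two solutions label a common element differently. Greedy analyses handle this by overwriting the optimum with the algorithm's labels, one element at a time~\cite{WZ,ITY,Sakaue}. They need each label to be a good choice given the \emph{earlier} elements of the solution. Local search destroys this property when it deletes earlier elements. Restoring it by relabeling may decrease $f$, and then the search need not terminate. Moreover, the labels on an inserted path have to be chosen jointly.

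\paragraph{Technical idea: proposed labels and learned labels.}
We separate the labels that justify an insertion from the labels that are used. The search \emph{proposes} a small labeled set and records its marginal values as weights. The weights are never updated, as in the streaming algorithm of Chakrabarti and Kale~\cite{CK}, so the search terminates. The labels actually used come from a learner attached to that proposal. We repeat the whole search polynomially many times and update the learners in between.

Each learner has two tasks. Its elements outside $O$ must earn their recorded weights, and its elements inside $O$ must pay for overwriting the optimal labels. The learner does not know which elements are which. Our block lemma (Lemma~\ref{lem:block}) shows that it can still meet the combined cost on average, for all $O$ simultaneously. The lemma expresses this cost through improvements of a single function, and draws the labels from a stationary distribution of the corresponding Markov chain. This last device comes from the theory of internal regret~\cite{BM}. No-regret learning of the labels of single elements was used by Soma~\cite{Soma} for the unconstrained online problem.

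\subsection{Other related works}

For one matroid, the greedy algorithm gives $1/2$ for monotone $k$-submodular functions~\cite{Sakaue}. The non-monotone ratio $1/3$ of~\cite{HWZ} was recently improved in~\cite{CCG,Agg}, and then to $0.48$ for one matroid~\cite{WWY} and $1/2-\eps$ for $O(1)$ knapsacks~\cite{CGJY}. We do not improve these ratios, which do not apply to several matroids. See~\cite{CGJY} for references to guarantees for $p$-systems with knapsacks.

For $k=1$ and large $b$, Feldman and Ward~\cite{FW} improved the approximation factor $b+\eps$ of~\cite{LSV} to $0.819b+O(\sqrt b)$. Singer and Thiery~\cite{ST} then reached $b/2+o(b)$. Under a standard complexity assumption, a factor linear in $b$ is unavoidable even for the cardinality objective~\cite{LST}.

\section{Preliminaries}

\paragraph{Constrained $k$-submodular maximization.}
Write $\supp(s)=\{e:s_e\ne0\}$. For a real vector $w$ and a set $T$, write $w(T)=\sum_{e\in T}w(e)$.

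\begin{problem}\label{prob}
We are given a value oracle for a nonnegative $k$-submodular function $f$, independence oracles for matroids $\M_1,\dots,\M_b$ on $V$, and cost vectors $c_1,\dots,c_d\in\R_{\ge0}^V$ with nonnegative budgets. A labeling is \emph{feasible} if its support is independent in every matroid and meets every budget. The goal is to find a feasible labeling of maximum value. This value is denoted by $\OPT$.
\end{problem}

We assume $b\ge2$ and $d\ge1$, adding vacuous constraints if needed. The numbers $b,d,\eps$ are constants, while $k$ may be part of the input. Running times are polynomial in $n$, $k$ and the encoding length of the numbers.

\paragraph{Marginal values.}
The \emph{restriction} $s|_T$ agrees with $s$ on $T$ and is $0$ elsewhere. We abbreviate $s|_{\{e\}}$ to $s|_e$. Given an order, $s|_{<e}$ is the restriction to the elements before $e$. For labelings with disjoint supports, let $f(t\mid s)=f(s+t)-f(s)$. For $k\ge2$, let $\bar t$ be obtained from $t$ by shifting every nonzero label cyclically in $[k]$. We use three standard facts~\cite{WZ}.
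\begin{itemize}
\item[(F1)] If $s'$ is a restriction of $s$, then $f(t\mid s)\le f(t\mid s')$.
\item[(F2)] If $k\ge2$, then $f(t\mid s)+f(\bar t\mid s)\ge0$.
\item[(F3)] Order $\supp(t)$ arbitrarily and put $u(e)=f(t|_e\mid s+t|_{<e})$. Then $u(\supp(t))=f(t\mid s)$. Also $u(T)\le f(t|_T\mid s')$ for every $T\subseteq\supp(t)$ and every restriction $s'$ of $s$.
\end{itemize}
The first two are the defining inequality for the pairs $(s'+t,s)$ and $(s+t,s+\bar t)$. The third follows from (F1) by telescoping.

\paragraph{Matroid exchanges.}
We use the following facts~\cite[Chapter 39]{Sch}. Let $S$ be independent in a matroid, and let $O$ be disjoint from $S$.
\begin{itemize}
\item[(M1)] If $O$ is independent and $|O|\le|S|$, there is an injection $\phi:O\to S$ such that $S-\phi(e)+e$ is independent for every $e\in O$.
\item[(M2)] If $B\subseteq S$ and exactly one bijection $\phi:O\to B$ has this property, then $(S\setminus B)\cup O$ is independent.
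\end{itemize}
The next lemma is the linear case of the analysis of Lee, Sviridenko and Vondr\'ak~\cite{LSV}. Appendix~\ref{app:exchange} proves the form that we need.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $p\ge1$ be an integer, let $S,O$ be independent in all $b\ge2$ matroids, and let $v$ be a nonnegative weight on $S\triangle O$. Suppose that $v(A)\le v(B)$ whenever $A\subseteq O\setminus S$, $B\subseteq S\setminus O$, $|A|\le p$, $|B|\le bp$, and $(S\setminus B)\cup A$ is independent in all the matroids. Then
\[
v(O\setminus S)\le(b-1+1/p)\,v(S\setminus O).
\]
\end{lemma}

\paragraph{Reduced instances.}
From now on $1/\eps\ge2$ is an integer.

\begin{definition}[Reduced instance]
An instance is \emph{reduced} if $f(0)=0$, every single element is feasible, every budget is $1$, every cost is at most $\delta:=\eps^5/(2bd)$, and a number $M>0$ with $\OPT\le M\le2\OPT$ is given. Here $f$ is allowed to take negative values.
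\end{definition}

We always assume that $f$ is monotone or that $k\ge2$. By (F1) and (F2), every marginal value of a single element in a reduced instance then lies in $[-M,M]$. The following lemma is the usual partial enumeration, as in~\cite{KST}. Its proof is in Appendix~\ref{app:reduce}.

\begin{lemma}[Reduction]\label{lem:reduce}
A polynomial-time algorithm with expected ratio $a\in[0,1]$ on reduced instances yields one with expected ratio $(1-\eps)a$ for Problem~\ref{prob}. The reduction is deterministic and preserves $k$ and monotonicity.
\end{lemma}

\section{Results for monotone $k$-submodular maximization}

\begin{theorem}[Main theorem I]\label{thm:mono}
Fix $b\ge2$, $d$ and $\eps>0$. For monotone $f$ and any $\eta\in(0,1)$, there is a randomized algorithm for Problem~\ref{prob} that always returns a feasible labeling, whose value is at least $(1/b-\eps)\OPT$ with probability at least $1-\eta$. Its running time is polynomial in the input size and $\log(1/\eta)$.
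\end{theorem}

Section~\ref{sec:block} develops the labeling rule for one small set. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} analyzes it. Throughout,
\[
p=1/\eps,\qquad \gamma=b-1+\eps\ge1.
\]

\subsection{A labeling rule for one block}\label{sec:block}

Fix a set $A$ of $m\le p$ elements and a proposed labeling $\sigma\in[k]^A$. Let $\Omega=\{0,\dots,k\}^A$.

\begin{definition}[Plays and regrets]
A \emph{play} consists of an order of $A$, a partition of $A$ into intervals of this order, and a labeling $\ell\in[k]^A$. Given a play and a function $h:\Omega\to\R$ with $h(0)=0$, put
\[
w(e)=h(\ell|_e\mid\ell|_{<e}),\qquad
D(x)=\sum_T\big[h(x|_T\mid\ell|_{<T})-w(T)\big]\quad(x\in[k]^A).
\]
The sum is over the intervals $T$ of the play, and ${<}T$ denotes the elements before $T$. For $o\in\Omega$, write $C=\supp(o)$ and $B=A\setminus C$. Given also $\omega\in\R^A$, the \emph{regret} against $o$ is
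\begin{equation}\label{eq:R}
R_o=\gamma\big(\omega(B)-w(B)\big)+D(o+\ell|_B).
\end{equation}
\end{definition}

Note that $w(A)=h(\ell)$, that $D(\ell)=0$, and that $R_o$ is linear in $(h,\omega)$. We say that $h$ \emph{dominates} $g:\Omega\to\R$ if $g(t\mid s)\le h(t\mid s)$ for all $s,t$ with disjoint supports.

\begin{lemma}[Block lemma]\label{lem:block}
\leavevmode
\begin{itemize}
\item[(a)] Let $g,h$ be monotone $k$-submodular functions on $\Omega$ such that $h(0)=0$ and $h$ dominates $g$. For every play, every $\omega$ and every $o$,
\[
g(o)-g(\ell)+\gamma\,\omega(B)\le\gamma\,h(\ell)+R_o.
\]
\item[(b)] Let $q$ be a distribution on $\Omega$ with full support. From $q$ and $\sigma$ alone, one can compute in polynomial time a distribution $\Pi$ on plays with the following property. Whenever $h(0)=0$ and $\omega(T)\le h(\sigma|_T)$ for all $T\subseteq A$,
\[
\E_{\Pi}\sum_{o\in\Omega}q_oR_o\le0.
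\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (F3), $h(\ell|_{T\cap B}\mid\ell|_{<T})\ge w(T\cap B)$ for every interval $T$. Hence every labeling $x$ with support $C$ satisfies
\begin{align}
\sum_Th(x|_T\mid\ell|_{<T}+\ell|_{T\cap B})
&=\sum_T\big[h((x+\ell|_B)|_T\mid\ell|_{<T})-h(\ell|_{T\cap B}\mid\ell|_{<T})\big]\notag\\
&\le D(x+\ell|_B)+w(C).\label{eq:Bfirst}
\end{align}
This inequality does not use monotonicity.

We overwrite $o$ by $\ell$, one interval at a time. With $z_T=\ell|_{<T}+o|_{>T}$,
\begin{equation}\label{eq:tele}
g(o)-g(\ell)=\sum_T\big[g(z_T+o|_T)-g(z_T+\ell|_T)\big].
\end{equation}
By monotonicity, the term for $T$ is at most $g(o|_T\mid z_T+\ell|_{T\cap B})$. By (F1) and domination, this is at most $h(o|_T\mid\ell|_{<T}+\ell|_{T\cap B})$. So \eqref{eq:Bfirst} gives
\[
g(o)-g(\ell)\le D(o+\ell|_B)+w(C)\le D(o+\ell|_B)+\gamma w(C),
\]
because $w\ge0$. Now add $\gamma\omega(B)$ to both sides and use $w(B)+w(C)=h(\ell)$.

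(b) Let $\lambda_e=\Pr_{o\sim q}[o_e=0]>0$. Order $A$ and identify it with $[m]$ so that $\lambda_1\ge\dots\ge\lambda_m$. Put $\lambda_{m+1}=0$. To form the intervals, cut after each position $1\le i<m$ independently with probability $\alpha_i=1-\lambda_{i+1}/\lambda_i$. Put $\alpha_0=1$, and $\rho_i=\alpha_i/\lambda_{i+1}$ for $0\le i<m$. Then $\{i+1,\dots,j\}$ is one of the intervals with probability
\[
\alpha_i\cdot\frac{\lambda_j}{\lambda_{i+1}}\cdot\Big(1-\frac{\lambda_{j+1}}{\lambda_j}\Big)=\rho_i(\lambda_j-\lambda_{j+1}).
\]
When it is, it contributes $h(\ell|_{\le i}+x|_{\{i+1,\dots,j\}})-h(\ell|_{\le j})$ to $D(x)$. Define
\[
U(x)=\sum_{j=1}^m(\lambda_j-\lambda_{j+1})\,h(x|_{\le j}).
\]
For fixed $\ell$ and $x$, we obtain
\begin{equation}\label{eq:ED}
\E_{\rm cuts}D(x)=\sum_{i=0}^{m-1}\rho_i\big[U(\ell|_{\le i}+x|_{>i})-U(\ell)\big].
\end{equation}
Summation by parts and the assumption on $\omega$ give
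\[
\E_{o\sim q}\,w(B)=\sum_e\lambda_ew(e)=U(\ell),\qquad
\E_{o\sim q}\,\omega(B)=\sum_j(\lambda_j-\lambda_{j+1})\,\omega([j])\le U(\sigma).
\]
Consequently, for every $\ell$,
\begin{equation}\label{eq:chain}
\E_{\rm cuts}\sum_oq_oR_o\le\sum_{\ell'\in[k]^A}Q(\ell,\ell')\big[U(\ell')-U(\ell)\big].
\end{equation}
Here $Q(\ell,\cdot)$ puts mass $\gamma$ on $\sigma$ and, for each $o$ and $i$, mass $q_o\rho_i$ on $\ell|_{\le i}+(o+\ell|_B)|_{>i}$.

The entries of $Q$ are nonnegative and depend on neither $h$ nor $\omega$. Regard them as the transition rates of a continuous-time Markov chain on $[k]^A$. Draw $\ell$ from a stationary distribution of this chain, independently of the cuts. By stationarity, the right side of \eqref{eq:chain} has expectation zero for every function $U$. A stationary distribution is found by a linear program with at most $k^p$ variables.
\end{proof}

\subsection{Our algorithm}\label{sec:alg}

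Consider a reduced instance. A \emph{proposal} is a labeling $\sigma$ whose support $A_\sigma$ has between $1$ and $p$ elements. Let $N\le(nk+1)^p$ be the number of proposals. The algorithm works in rounds. During a round, each proposal $\sigma$ has a fixed distribution $\Pi_\sigma$ on plays for $A_\sigma$. The parameters are
\[
\theta=\frac{\eps M}{3n},\qquad\Lambda=3(b+1)pM,\qquad\zeta=\frac{\eps M}{4N\Lambda},\qquad L=\Big\lceil\frac{p\ln(k+1)}{\zeta^2}\Big\rceil.
\]

\paragraph{States.}
A \emph{state} is a sequence of distinct proposals $\sigma_1,\sigma_2,\dots$ with disjoint nonempty \emph{blocks} $K_a\subseteq A_{\sigma_a}$, together with a weight $\omega(e)\in[0,M]$ for each $e\in S:=\bigcup_aK_a$. To draw its \emph{random labeling} $s$, draw a play from each $\Pi_{\sigma_a}$ independently. If $\ell^a$ is the labeling of that play, put $s=\sum_a\ell^a|_{K_a}$. Thus $\supp(s)=S$. The \emph{potential} of the state is
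\[
\Phi=\omega(S)-\Psi(S),\qquad\Psi(S)=\frac{2M}{\eps^3}\sum_{r=1}^d\big(c_r(S)-1+\eps\big)_+^2,
\]
where $(y)_+=\max\{y,0\}$.

\paragraph{Moves.}
For a proposal $\sigma$ with $A_\sigma\cap S=\emptyset$ and for $e\in A_\sigma$, let
\[
\mu_\sigma(e)=\E_s\,f(\sigma|_e\mid s+\sigma|_{<e}),
\]
using the natural order of $V$. In each state we estimate these numbers from fresh samples of $s$. Let $\hat\mu_\sigma(e)$ be the empirical mean minus $\theta$.

A \emph{move} is a pair $(\sigma,B)$. Here $\sigma$ is such a proposal or is $0$ (with $A_0=\emptyset$), $B\subseteq S$, $|B|\le bp$, and $(S\setminus B)\cup A_\sigma$ is independent in all the matroids. The move deletes $B$ from the blocks and drops every block that becomes empty, together with its proposal. If $\sigma\ne0$, it then appends $\sigma$ with block $A_\sigma$ and weights $\hat\mu_\sigma$. All other weights are unchanged. The proposals remain distinct because $A_\sigma\cap S=\emptyset$. The move is \emph{improving} if its new weights are nonnegative and it increases $\Phi$ by at least $\theta$.

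\begin{algo}[Local search with learned labels]\label{alg:main}
For every proposal $\sigma$, let $q^\sigma$ be uniform on $\{0,\dots,k\}^{A_\sigma}$. Repeat the following round $L$ times.
\begin{enumerate}
\item Compute each $\Pi_\sigma$ from $q^\sigma$ and $\sigma$ by Lemma~\ref{lem:block}(b).
\item Start from the empty state. Apply improving moves until none exists or $\omega(S)\ge M/\eps$.
\item Draw fresh plays for the final state, and record the resulting labeling $s$. Let $s^{<a}$ be its restriction to $K_1\cup\dots\cup K_{a-1}$.
\item For each $\sigma=\sigma_a$ in the final state, compute the regrets $R^\sigma_o$ of its play. Use the function
\[
h_a(x)=f(x|_{K_a}\mid s^{<a})
\]
and the vector $\omega_a$ that equals $\omega$ on $K_a$ and $0$ on $A_\sigma\setminus K_a$. For every other proposal, put $R^\sigma_o=0$.
\item Multiply each $q^\sigma_o$ by $1+\zeta R^\sigma_o/\Lambda$, and normalize each $q^\sigma$.
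\end{enumerate}
Return the best recorded labeling.
\end{algo}

In Step 4, $|\omega_a(B)|$ and $|w(B)|$ are at most $pM$, and $|D(x)|\le2pM$. Hence $|R^\sigma_o|\le\Lambda$, and every $q^\sigma$ keeps full support.

\subsection{Proof of Theorem~\ref{thm:mono}: Performance analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}

\paragraph{Feasibility and running time.}
A move adds weight at most $pM=M/\eps$, so $\omega(S)\le2M/\eps$ at all times. Since $\Phi\ge0$, also $\Psi(S)\le2M/\eps$. This forces $c_r(S)\le1$ for every $r$. Hence every recorded labeling is feasible. A round makes at most $2M/(\eps\theta)=6n/\eps^2$ moves.

Call a round \emph{accurate} if all its estimates satisfy $\mu_\sigma(e)-2\theta\le\hat\mu_\sigma(e)\le\mu_\sigma(e)$. We use $O\big((n/\eps)^2\log(nN/(\eps\zeta))\big)$ samples per estimate. By Hoeffding's inequality and a union bound, each round is then accurate with probability at least $1-\zeta$, given the earlier rounds. The number $L$ and the number of possible moves are polynomial, and so is the running time.

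\paragraph{Approximation ratio.}
We need two lemmas. The first bounds the value of the optimal elements that the search misses.

\begin{lemma}[Analysis of the local search]\label{lem:search}
Let $o$ be an optimal labeling and $O=\supp(o)$. The final state of an accurate round satisfies
\[
\E_s\,f(o|_{V\setminus S}\mid s)\le\gamma\,\omega(S\setminus O)+2\eps\,\omega(S)+4b\eps M.
\]
In every round, the left side is at most $M$ and the right side is nonnegative.
\end{lemma}

\begin{proof}
By (F1), the left side is at most $f(o|_{V\setminus S})\le M$. The weights are nonnegative. This proves the last sentence, and it proves the inequality when $\omega(S)\ge M/\eps$. So assume that no improving move exists. Define
\[
y_r=\frac{4M}{\eps^3}\big(c_r(S)-1+\eps\big)_+,\qquad
\pi(e)=\sum_ry_rc_r(e),\qquad
\xi(e)=3\theta+\frac{\eps M}{d}\sum_rc_r(e).
\]
Both $\xi(S)$ and $\xi(O)$ are at most $2\eps M$.

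Consider a move that inserts $A$ and deletes $B$. We have $|c_r(A)-c_r(B)|\le bp\delta$. Using $(y+\Delta)_+^2\le(y)_+^2+2(y)_+\Delta+\Delta^2$ and $(2M/\eps^3)\,bp\delta=\eps M/d$, we get
\begin{equation}\label{eq:smooth}
\Psi((S\setminus B)\cup A)-\Psi(S)\le\pi(A)-\pi(B)+\frac{\eps M}{d}\sum_rc_r(A\cup B).
\end{equation}
Let $t=o|_{V\setminus S}$, and put $u(e)=\E_sf(t|_e\mid s+t|_{<e})$ for $e\in O\setminus S$. We must bound $u(O\setminus S)$. Define
\[
v(e)=u(e)-\pi(e)-\xi(e)\quad(e\in O\setminus S),\qquad
v(e)=\omega(e)-\pi(e)+\xi(e)\quad(e\in S).
\]
Deleting one element is not an improving move, so \eqref{eq:smooth} gives $v\ge0$ on $S$.

Let $O'$ consist of $O\cap S$ and the elements $e\in O\setminus S$ with $v(e)>0$. Let $(A,B)\ne(\emptyset,\emptyset)$ be a pair as in Lemma~\ref{lem:exchange} for $S$ and $O'$, and put $\sigma=o|_A$. By (F1) and accuracy, $\hat\mu_\sigma(e)\ge u(e)-2\theta>0$ on $A$. The move $(\sigma,B)$ is not improving, so it increases $\Phi$ by less than $\theta$. By \eqref{eq:smooth},
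\[
u(A)-2\theta|A|-\omega(B)-\pi(A)+\pi(B)-\frac{\eps M}{d}\sum_rc_r(A\cup B)<\theta.
\]
This implies $v(A)\le v(B)$. Lemma~\ref{lem:exchange} now gives $v(O\setminus S)\le v(O'\setminus S)\le\gamma v(S\setminus O)$. Since $\gamma\ge1$ and $\pi\ge0$,
\[
u(O\setminus S)\le\gamma\,\omega(S\setminus O)+\pi(O)-\pi(S)+2(1+\gamma)\eps M.
\]
If $y_r>0$, then $c_r(S)>1-\eps\ge1/2$, and so $c_r(O)-c_r(S)\le\eps\le2\eps c_r(S)$. Together with $v(S)\ge0$, this gives
\[
\pi(O)-\pi(S)\le2\eps\,\pi(S)\le2\eps\big(\omega(S)+2\eps M\big).
\]
Finally, $2(1+\gamma)+4\eps=2b+6\eps\le4b$.
\end{proof}

The second lemma pays for the conflicting labels and for the recorded weights. Let $\overline\E$ denote expectation over the whole algorithm and a uniformly random round. Put $Z=\overline\E f(s)$. The expected value of the output is at least $Z$. We write $\kappa=\gamma$ for the coefficient of $h(\ell)$ in Lemma~\ref{lem:block}(a), so that Section~\ref{sec:non} can reuse the argument with $\kappa=\gamma+1$.

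\begin{lemma}[Analysis of the labels]\label{lem:labels}
Every fixed labeling $o$ of $V$ satisfies
\[
\overline\E\big[f(o)-f(o|_{V\setminus S}\mid s)+\gamma\,\omega(S\setminus\supp(o))\big]\le(1+\kappa)Z+\eps M.
\]
\end{lemma}

\begin{proof}
Fix a round. For each block of its final state, define
\[
g_a(x)=f\big(s^{<a}+x|_{K_a}+o|_{V\setminus(K_1\cup\dots\cup K_a)}\big),\qquad x\in\{0,\dots,k\}^{A_{\sigma_a}}.
\]
Both $g_a$ and $h_a$ are $k$-submodular, and they are monotone if $f$ is. By (F1), $h_a$ dominates $g_a$. Telescoping gives
\[
\sum_a\big[g_a(o|_{A_{\sigma_a}})-g_a(\ell^a)\big]=f(o)-f(s+o|_{V\setminus S}),\qquad\sum_ah_a(\ell^a)=f(s).
\]
Summing Lemma~\ref{lem:block}(a) over the blocks therefore yields
\begin{equation}\label{eq:round}
f(o)-f(o|_{V\setminus S}\mid s)+\gamma\,\omega(S\setminus\supp(o))\le(1+\kappa)f(s)+\sum_\sigma R^\sigma_{o|_{A_\sigma}}.
\end{equation}

It remains to bound the regrets. Condition on everything up to the end of Step 2, and suppose that the round is accurate. When block $a$ was inserted, blocks $1,\dots,a-1$ were already present, and they have only lost elements since then. The distributions $\Pi_\sigma$ do not change within the round. Hence $s^{<a}$ is distributed as a restriction of the random labeling of the state just before that insertion. Accuracy and (F3) give
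\[
\omega_a(T)\le\E\,f\big(\sigma_a|_{T\cap K_a}\mid s^{<a}\big)=(\E h_a)(\sigma_a|_T)\qquad\text{for all }T\subseteq A_{\sigma_a}.
\]
The play of $\sigma_a$ in Step 3 is independent of $h_a$, and the regrets are linear in $(h_a,\omega_a)$. Applying Lemma~\ref{lem:block}(b) to $\E h_a$ shows that $\E\sum_xq^\sigma_xR^\sigma_x\le0$ for $\sigma=\sigma_a$. For proposals outside the final state, this sum is zero. Allowing for inaccurate rounds, we obtain
\[
\overline\E\sum_xq^\sigma_xR^\sigma_x\le\zeta\Lambda\qquad\text{for every }\sigma.
\]

Step 5 is the multiplicative weights rule. With $J$ experts, gains in $[-1,1]$ and rate $\zeta\le1/2$, it has the following guarantee on every sequence of $L$ gain vectors~\cite{AHK}: the average gain of any fixed expert exceeds the average $q$-weighted gain by at most $\zeta+\ln J/(\zeta L)$. Here $J\le(k+1)^p$, so this is at most $2\zeta$. Thus $\overline\E R^\sigma_{o|_{A_\sigma}}\le3\zeta\Lambda$ for every $\sigma$. Since $3N\zeta\Lambda\le\eps M$, averaging \eqref{eq:round} proves the lemma.
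\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
First apply Lemma~\ref{lem:labels} to $o=0$. Since $Z\le M$ and $1+\kappa\le3\gamma$, it gives $\overline\E\,\omega(S)\le4M$.

Next apply it to an optimal $o$, and add the average of Lemma~\ref{lem:search}. Inaccurate rounds cost at most $\zeta M\le\eps M$. The terms $\gamma\omega(S\setminus O)$ cancel, leaving
\[
\OPT\le(1+\kappa)Z+(4b+10)\eps M\le(1+\kappa)Z+18b\eps\,\OPT.
\]
Since $1+\kappa\ge b$, we conclude that
\begin{equation}\label{eq:final}
Z\ge\Big(\frac1{1+\kappa}-18\eps\Big)\OPT.
\end{equation}
Here $1+\kappa=b+\eps$. By Lemma~\ref{lem:reduce}, Problem~\ref{prob} has an algorithm with expected ratio $1/b-20\eps$. Its output has value in $[0,\OPT]$, so it reaches $(1/b-21\eps)\OPT$ with probability at least $\eps$. Take the best of $\lceil\eps^{-1}\ln(1/\eta)\rceil$ independent runs, and rescale $\eps$.
\end{proof}

\section{Results for non-monotone $k$-submodular maximization}\label{sec:non}

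\begin{theorem}[Main theorem II]\label{thm:non}
For $k\ge2$, Theorem~\ref{thm:mono} holds without the assumption of monotonicity, with the ratio $1/(b+1)-\eps$ in place of $1/b-\eps$.
\end{theorem}

The only change is in the regret. We replace \eqref{eq:R} by
\begin{equation}\label{eq:R2}
R_o=\gamma\big(\omega(B)-w(B)\big)+D(o+\bar\ell|_B)+\frac{\gamma+1}{2}\,D(\bar\ell|_C+\ell|_B).
\end{equation}

\begin{lemma}[Non-monotone block lemma]\label{lem:block2}
Let $k\ge2$, and define $R_o$ by \eqref{eq:R2}. Then Lemma~\ref{lem:block}(b) remains true. Moreover, if $g,h$ are $k$-submodular, $h(0)=0$ and $h$ dominates $g$, then for every play, $\omega$ and $o$,
\[
g(o)-g(\ell)+\gamma\,\omega(B)\le(\gamma+1)h(\ell)+R_o.
\]
\end{lemma}

\begin{proof}
For part (b), apply \eqref{eq:ED} to both $D$-terms. Their coefficients are nonnegative and their arguments depend only on $o$ and $\ell$. So \eqref{eq:chain} again holds with nonnegative rates that depend on neither $h$ nor $\omega$, and we use a stationary distribution for these rates.

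For the inequality, consider the term of an interval $T$ in \eqref{eq:tele}. Write $z=z_T$, $t=o|_T$, $x=\ell|_{T\cap B}$ and $y=\ell|_{T\cap C}$. Then
\begin{align*}
g(z+t)-g(z+x+y)
&=-g(x\mid z+t)+g(t\mid z+x)-g(y\mid z+x)\\
&\le g(\bar x\mid z+t)+g(t\mid z)+g(\bar y\mid z+x)&&\text{by (F1), (F2)}\\
&=g(t+\bar x\mid z)+g(\bar y\mid z+x)\\
&\le h(t+\bar x\mid\ell|_{<T})+h(\bar y\mid\ell|_{<T}+x)&&\text{by (F1), domination.}
\end{align*}
Put $D'=D(\bar\ell|_C+\ell|_B)$. Summing over $T$ and using \eqref{eq:Bfirst} for the second terms gives
\begin{equation}\label{eq:non}
g(o)-g(\ell)\le D(o+\bar\ell|_B)+h(\ell)+D'+w(C).
\end{equation}
By (F2), $h(y\mid\ell|_{<T}+x)+h(\bar y\mid\ell|_{<T}+x)\ge0$. Sum this over $T$, and apply \eqref{eq:Bfirst} to $\ell|_C$ and to $\bar\ell|_C$. The result is $D'+2w(C)\ge0$. Adding $(\gamma-1)/2$ times this quantity to the right side of \eqref{eq:non} gives
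\[
g(o)-g(\ell)\le D(o+\bar\ell|_B)+\frac{\gamma+1}{2}D'+h(\ell)+\gamma w(C).
\]
Now add $\gamma\omega(B)$ to both sides and use $w(B)+w(C)=h(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Run Algorithm~\ref{alg:main} with the regrets \eqref{eq:R2} and the distributions of Lemma~\ref{lem:block2}. We still have $|R^\sigma_o|\le3(\gamma+1)pM\le\Lambda$. Section~\ref{sec:analysis} used monotonicity only through Lemma~\ref{lem:block}(a), so it applies with $\kappa=\gamma+1$. The conditions $b\le1+\kappa\le3\gamma$ still hold. Thus \eqref{eq:final} holds with $1+\kappa=b+1+\eps$, and the proof ends as before.
\end{proof}

\section{Results for many matroids}

\begin{theorem}[Main theorem III]\label{thm:many}
Fix $b\ge2$ and $d$. If $f$ is monotone or $k\ge2$, a deterministic polynomial-time algorithm for Problem~\ref{prob} returns a feasible labeling $s$ with
\[
\OPT\le\Big(\frac b2+O\big(\sqrt{b\log b}+d\big)\Big)f(s).
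\]
The implied constant is absolute.
\end{theorem}

The algorithm adapts the ordered local search of Singer and Thiery~\cite{ST}, with a density threshold for the knapsacks as in~\cite{BV}. No learning is needed, because we can now afford an additive constant in the factor for conflicting labels.

By Lemma~\ref{lem:reduce} with $\eps=1/b$, it suffices to treat reduced instances. Put
\[
\alpha=1+\big\lceil\sqrt{b/\ln b}\,\big\rceil,\qquad\beta=b+20d,\qquad\rho=\frac{4M}\beta,\qquad c=\sum_rc_r,\qquad m_i=M(1+1/b)^{-i}.
\]
Let $I$ be the least index with $m_I\le M/(\beta n)$. We keep a labeling $t$ of the set $G$ of all elements ever inserted, and a current set $S\subseteq G$.

\begin{algo}[Ordered local search with jointly chosen labels]\label{alg:many}
Start with $t=0$ and $G=S=\emptyset$. In phases $i=0,\dots,I$, repeat the following as long as Step 1 succeeds.
\begin{enumerate}
\item Find $A\subseteq V\setminus G$ with $1\le|A|\le b$, and $B\subseteq S$ with $|B|\le1$, such that $(S\setminus B)\cup A$ is independent in all the matroids and
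\[
\max_{\ell\in[k]^A}f(\ell\mid t)\ge\max\{|A|m_i,\ \rho\,c(A),\ \alpha\,w(B)\}.
\]
\item Let $\ell$ attain the maximum on the left. For $e\in A$, put $w(e)=f(\ell|_e\mid t+\ell|_{<e})$ and $m(e)=m_i$.
\item Set $t\leftarrow t+\ell$, $G\leftarrow G\cup A$ and $S\leftarrow(S\setminus B)\cup A$. If $f(t)\ge\rho/2$, end all phases.
\end{enumerate}
Return $s=t|_S$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
There are $O(b\log(\beta n))$ phases and at most $n$ insertions, so the running time is polynomial. We always have $\rho\,c(G)\le f(t)$. Thus $c(G)<1/2$ before each insertion, and $c_r(G)\le1/2+b\delta\le1$ after it. The output is therefore feasible.

Consider an insertion. By monotonicity or (F2), any partial labeling of $A$ extends to a full one without loss of value. Hence
\begin{equation}\label{eq:best}
f(x\mid t)\le f(\ell\mid t)\qquad\text{for all }x\in\{0,\dots,k\}^A.
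\end{equation}
In particular, $w(e)\ge f(\ell|_e\mid t+\ell|_{A-e})\ge0$. Let $o$ be optimal, and let $z=t+o|_{V\setminus(G\cup A)}$. By (F1) and \eqref{eq:best}, $f(o|_A\mid z)\le f(\ell\mid t)$. Also $-f(\ell\mid z)\le f(\ell\mid t)$, either by monotonicity or by (F2), (F1) and \eqref{eq:best}. So the insertion decreases $f(t+o|_{V\setminus G})$ by at most $2f(\ell\mid t)$.

From now on $t,G,S$ denote the final values. Let $X=\supp(o)\setminus G$, and put $u(e)=f(o|_e\mid t+(o|_X)|_{<e})$ for $e\in X$. Summing over the insertions gives
\begin{equation}\label{eq:uX}
\OPT\le f(t+o|_X)+2f(t)=u(X)+3f(t).
\end{equation}
Step 1 ensures that $m(G)\le w(G)=f(t)$ and $w(G\setminus S)\le f(t)/\alpha$. By (F3), $f(s)\ge w(S)\ge(1-1/\alpha)f(t)$. Given the choice of $\alpha$, it suffices to prove
\begin{equation}\label{eq:goal}
\OPT\le\big(b/2+O(\alpha\ln b+d)\big)f(t).
\end{equation}
If $f(t)\ge\rho/2$, then $\OPT\le(\beta/2)f(t)$ and we are done. So assume that every phase ends because Step 1 fails.

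\emph{Counting in one phase.} The following count is in the style of~\cite[Lemma 2.2]{FW}. Let $S_i$ be the current set after phase $i$, and let
\[
X_i=\{e\in X:u(e)\ge\max\{m_i,\rho\,c(e)\}\}.
\]
By (F3), at any time and for any $A\subseteq X_i$, the marginal value of $o|_A$ is at least $u(A)\ge\max\{|A|m_i,\rho\,c(A)\}$.

For each $j$, choose $Y_j\subseteq X_i$ so that $S_i\cup(X_i\setminus Y_j)$ is a maximal independent subset of $S_i\cup X_i$ in $\M_j$. Since $X_i$ is independent, $|Y_j|\le|S_i|$. Apply (M1) after contracting $X_i\setminus Y_j$. This gives an injection $\phi_j:Y_j\to S_i$ such that $(S_i-\phi_j(e)+e)\cup(X_i\setminus Y_j)$ is independent in $\M_j$ for all $e\in Y_j$.

Every $e\in X_i$ lies in some $Y_j$, since otherwise $(\{e\},\emptyset)$ would satisfy Step 1. For $y\in S_i$, let $A_y$ be the set of elements $e$ that lie in exactly one $Y_j$ and have $\phi_j(e)=y$. It contains at most one element of each $Y_j$. Hence $|A_y|\le b$, and $(S_i-y)\cup A_y$ is independent in all the matroids. Since Step 1 fails, $|A_y|m_i\le\alpha w(y)$. Therefore
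\begin{equation}\label{eq:count}
2|X_i|\le\sum_j|Y_j|+\sum_{y\in S_i}|A_y|\le\sum_{y\in S_i}\Big(b+\min\Big\{b,\frac{\alpha w(y)}{m_i}\Big\}\Big).
\end{equation}

\emph{Summing over the phases.} For $\tau\in(0,M]$, let $i(\tau)$ be the largest $i\le I$ with $m_i\ge\tau$. If $y\in S_{i(\tau)}$, then $\tau\le m_{i(\tau)}\le m(y)$. For $W=m(y)+w(y)$, splitting the integral at $W/b$ gives $\int_0^W\min\{b,\alpha W/\tau\}\,d\tau\le(1+\alpha\ln b)W$. Integrating \eqref{eq:count}, we obtain
\[
2\int_0^M|X_{i(\tau)}|\,d\tau\le b\,m(G)+(1+\alpha\ln b)\big(m(G)+w(G)\big)\le(b+2+2\alpha\ln b)f(t).
\]
An element $e\in X_I$ contributes to the integral the largest threshold $m_i$ not exceeding $u(e)$. This is at least $u(e)/(1+1/b)$. The other elements of $X$ have total $u$-value at most $nm_I+\rho d\le(10d/\beta)\OPT$. By \eqref{eq:uX},
\[
\Big(1-\frac{10d}{\beta}\Big)\OPT\le\Big[3+\Big(1+\frac1b\Big)\Big(\frac b2+1+\alpha\ln b\Big)\Big]f(t).
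\]
The bracket is $b/2+O(\alpha\ln b)=O(b)$, and $(1-10d/\beta)^{-1}\le1+10d/b$. This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusions and future works}

Local search with learned labels gives the ratios $1/b-\eps$ and $1/(b+1)-\eps$ for $b\ge2$ matroids and $O(1)$ knapsacks. For monotone functions and two matroids, this shows that the optimal ratio tends to $1/2$ as $k\to\infty$.

Several questions are not settled here. We do not determine the exact two-matroid threshold for fixed $k$. We do not claim that the non-monotone ratios, or the ratios for $b\ge3$, are optimal. The running times are polynomials of high degree, and Algorithm~\ref{alg:main} is randomized. Finally, the learners rely on feasibility depending only on the support, so constraints that depend on the labels need another idea.

\appendix

\section{Proof of Lemma~\ref{lem:exchange}: The exchange lemma}\label{app:exchange}

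After contracting $S\cap O$, we may assume that $S$ and $O$ are disjoint.

\paragraph{Two matroids.}
Add to $S$ new elements of weight zero that are coloops of both matroids, until $|S|\ge|O|$. The hypothesis is preserved. Form a digraph on $S\cup O$. For $y\in S$ and $e\in O$, it has the arc $y\to e$ if $S-y+e$ is independent in $\M_1$, and the arc $e\to y$ if $S-y+e$ is independent in $\M_2$. A \emph{piece} is a directed cycle, or a directed path with both ends in $S$, that has at most $p$ vertices in $O$. The \emph{gain} of a piece $P$ is $v(P\cap O)-v(P\cap S)$.

We claim that no piece has positive gain. Otherwise, take such a piece $P$ with the fewest vertices. Since $|P\cap S|\le p+1\le2p$, the hypothesis shows that $S\triangle P$ is dependent in one of the matroids. By symmetry, say it is $\M_1$. The $\M_1$-arcs of $P$ form a matching $F$. By (M2), there is a different matching $F'$ of $\M_1$-arcs on the same vertices.

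If $P$ is a path, close it into a cycle by an artificial arc. Take two copies of the cycle, and replace $F$ by $F'$ in one of them. Every vertex now has in-degree and out-degree two. An arc of $F'\setminus F$ is a chord of the unchanged copy, so together with part of that copy it forms a cycle that misses a vertex of $P$. Remove this cycle, and decompose the remaining arcs into simple directed cycles.

Including the removed cycle, every vertex lies on exactly two cycles. Hence at most one cycle contains all vertices of $P$, and the gains of the cycles sum to twice the gain of $P$. Some cycle that misses a vertex therefore has positive gain. After deleting its artificial arc, if it has one, it is a smaller piece of positive gain. This contradiction proves the claim.

Let $\phi_1,\phi_2:O\to S$ be given by (M1) for the two matroids. The arcs $\phi_1(e)\to e\to\phi_2(e)$ form vertex-disjoint cycles and paths that cover $O$, and the paths have both ends in $S$. We list pieces as follows.
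\begin{itemize}
\item A cycle with at most $p$ vertices in $O$ is listed $p$ times.
\item On a longer cycle, list every run of $p$ consecutive $O$-vertices together with their neighbors on the cycle.
\item On a path with $O$-vertices $e_1,\dots,e_q$, and for each integer $2-p\le a\le q$, list the $e_i$ with $a\le i<a+p$ together with their neighbors on the path.
\end{itemize}
Each vertex of $O$ is in exactly $p$ listed pieces, and each vertex of $S$ is in at most $p+1$. Summing the claim gives $p\,v(O)\le(p+1)\,v(S)$.

\paragraph{More matroids.}
For $j\ge3$ and $A\subseteq O$, let $\nu_j(A)$ be the least weight of a set $B_j\subseteq S$ such that $(S\setminus B_j)\cup A$ is independent in $\M_j$. By augmentation, we may take $|B_j|\le|A|$. Put $S_\tau=\{y\in S:v(y)\ge\tau\}$. The greedy algorithm in $\M_j/A$ gives
\[
\nu_j(A)=\int_0^\infty\big(|S_\tau|+|A|-\operatorname{rank}_j(S_\tau\cup A)\big)\,d\tau.
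\]
Thus $\nu=\sum_{j\ge3}\nu_j$ is supermodular, with $\nu(\emptyset)=0$ and $\nu(O)\le(b-2)v(S)$. Order $O$, and let $z(e)$ be the increase in $\nu$ when $e$ is added to its predecessors. Then $z(O)=\nu(O)$, and $\nu(A)\le z(A)$ for all $A\subseteq O$.

Suppose that $(S\setminus B)\cup A$ is independent in $\M_1$ and $\M_2$, with $|A|\le p$ and $|B|\le2p$. The set $B\cup B_3\cup\dots\cup B_b$ has at most $bp$ elements, so the hypothesis gives $v(A)\le v(B)+z(A)$. Apply the two-matroid case to $S$ and $\{e\in O:v(e)\ge z(e)\}$, with weights $v-z$ on the latter set. It gives $v(O)-z(O)\le(1+1/p)v(S)$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:reduce}: Reduction to small costs}\label{app:reduce}

Let $H=\lceil d/(\delta\eps)\rceil$. Enumerate all feasible labelings $z$ with at most $H$ selected elements, and keep each as a candidate.

For each $z$, form a residual instance with objective $f(\cdot\mid z)$. Contract $\supp(z)$ in the matroids, and subtract its costs from the budgets. Delete every element that is now a loop of some matroid, or that costs more than a $\delta$ fraction of some remaining budget. Scale the positive budgets to $1$. A knapsack with budget $0$ has only zero costs left, so its budget can also be set to $1$.

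Let $\OPT_z$ be the residual optimum. If no single labeled element has positive residual value, then $\OPT_z=0$ by (F1), and the candidate $z$ suffices. Otherwise, let $M_0$ be the largest such value, so that $M_0\le\OPT_z\le nM_0$. Run the given algorithm with each $M=2^iM_0$ for $0\le i\le\lceil\log_2n\rceil$. Discard runs that exceed its time bound or do not return a feasible labeling. For every remaining output $s$, keep $z+s$ as a candidate. One choice of $M$ makes the instance reduced. Since $f(z)\ge0$, the best candidate has expected value at least
\[
f(z)+a\,\OPT_z\ge a\big(f(z)+\OPT_z\big).
\]

It remains to find $z$ with $f(z)+\OPT_z\ge(1-\eps)\OPT$. Let $o$ be optimal. If $|\supp(o)|\le H$, take $z=o$. Otherwise, order $\supp(o)$ greedily by marginal value under the labels of $o$, and let $z$ be the restriction of $o$ to the first $H$ elements. By (F1), each later element $e$ has
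\[
f(o|_e\mid z)\le\frac{f(z)-f(0)}{H}\le\frac{\OPT}{H}.
\]
None of these elements becomes a loop, and at most $d/\delta$ of them are deleted for their cost. By (F1), removing the deleted elements from $o$ loses at most $(d/\delta)\OPT/H\le\eps\,\OPT$. The surviving elements, with their labels, are feasible in the residual instance. \qed

\end{document}
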